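# Stochastic Non-convex Optimization with High Probability Descent: The Price of Not Going Uphill

Claude

*Autonomous unpublished manuscript*

## Abstract

The SNCG algorithms of Liu and Yang reach an $(\epsilon_1,\epsilon_2)$-second-order stationary point along a path on which, with high probability, the objective never increases. The fastest methods known today toss a coin for the sign of each negative curvature step, and so give up this property. We ask whether that is necessary, and how far uphill a fast method must go. Suppose no iterate may exceed an earlier one in value by more than $\omega$, and the oracle is called only near the convex hull of the iterates. For $\epsilon_2^2\le\epsilon_1$ and $0\le\omega\le\epsilon_2^{7/3}$, we prove that the optimal number of stochastic gradients and Hessian-vector products is
$$\widetilde\Theta\big(\epsilon_1^{-3}+\min\{\epsilon_2^{-6},(\omega\epsilon_2)^{-3/2}\}\big).$$
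When $\epsilon_1=\epsilon_2=\epsilon$, descent therefore costs $\epsilon^{-6}$, and the unrestricted rate $\epsilon^{-5}$ requires a climb of order $\epsilon^{7/3}$. The lower bound holds in logarithmic dimension, for randomized methods that may reuse samples and see whole stochastic Hessians.

## 1 Introduction

The problem studied here is
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi[f(x;\xi)],\tag{1}$$
with smooth, possibly non-convex random functions. A point is *$(\epsilon_1,\epsilon_2)$-stationary* if $\|\nabla f(x)\|\le\epsilon_1$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_2$.

Near a saddle, a method that has found a direction $v$ of negative curvature must choose between $v$ and $-v$. Liu and Yang [1] estimate the gradient to accuracy of order $\epsilon_2^2$ and take the downhill sign. With high probability, every step up to the returned point then decreases $f$. This is valuable when the iterates are put to use while the method runs. It is also expensive: for $\epsilon_1=\epsilon_2=\epsilon$, their method uses $\widetilde O(\epsilon^{-7})$ stochastic gradients.

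The alternative is a random sign, which decreases $f$ only on average [2, 3, 4, 5]. With variance reduction, it gives $\widetilde O(\epsilon_1^{-3}+\epsilon_1^{-2}\epsilon_2^{-2}+\epsilon_2^{-5})$ oracle calls [3, 4]. Wu et al. [6] improved this to $\widetilde O(\epsilon_1^{-3}+\epsilon_2^{-5})$, which matches lower bounds for fresh samples [4, 6]. Chen et al. [7] obtain $\widetilde O(\epsilon_1^{-3}+\epsilon_2^{-3})$ with whole Hessians, sample reuse and smoother random functions. Li and Wright [5] point out that a random sign tolerates cruder gradients at the expense of monotonicity. We know of no result showing that this exchange is forced.

**Table 1.** Oracle calls for an $(\epsilon,\epsilon)$-stationary point. The climb is the largest increase of $f$ from an iterate to a later one.

| source | permitted climb $\omega$ | oracle calls |
|---|---|---|
| SNCG-2 [1] | $0$ | $\widetilde O(\epsilon^{-7})$ |
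| random signs [3, 4, 6] | unrestricted | $\widetilde O(\epsilon^{-5})$ |
| Theorems 1 and 2 | $0\le\omega\le\epsilon^3$ | $\widetilde\Theta(\epsilon^{-6})$ |
| Theorems 1 and 2 | $\epsilon^3\le\omega\le\epsilon^{7/3}$ | $\widetilde\Theta((\omega\epsilon)^{-3/2})$ |
| Theorem 1 | $\omega\ge\epsilon^{7/3}$ | $\widetilde O(\epsilon^{-5})$ |

This paper shows that the exchange is forced, and determines its rate. The main contribution is the lower bound. Its hard function is a long, gentle slope with many pockets, outside which the curvature is negative. A pocket can be located only after the method has gone below it, and then returning would be too large a climb. The method must therefore travel the whole slope. On the way it must keep checking that the slope has not turned upward, and these checks account for the cost.

We record what is borrowed. The matching algorithm combines the two-branch structure of SNCG-2 [1], random signs [2, 5], gradient transport by Hessian-vector products [4], and dyadic tracking with separate accounting for drift and random motion [6, 7]. What is added there is the control of the climb. In the lower bound, hiding information along a chain follows [8], and hidden sign vectors of logarithmic length appear in [7]. The last step is a standard relative entropy comparison. The pockets and the argument built on them are, as far as we know, new.

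## 2 Preliminaries and Building Blocks

We use the hypotheses of [1].

**Assumption 1.**
1. Each $f(\cdot;\xi)$ is twice differentiable with $L_1$-Lipschitz gradient.
2. $\nabla^2f$ is $L_2$-Lipschitz.
3. $f(x_0)-\inf f\le\Delta$.
4. $\mathbb E\exp(\|\nabla f(x;\xi)-\nabla f(x)\|/G)\le e$ for all $x$.

The positive numbers $L_1,L_2,\Delta,G$ are fixed, and implied constants may depend on them. Tildes hide powers of $\log(d/(\epsilon_2\delta))$, where $\delta$ is the failure probability.

An *IFO call* returns $\nabla f(x;\xi)$ for a fresh sample $\xi$, which is then discarded. An *ISO call* returns $\nabla^2f(x;\xi)v$, for a fresh sample or one kept from an earlier ISO call. In the lower bound, an ISO call may return the value, gradient and whole Hessian of $f(\cdot;\xi)$ at $x$. Same-sample gradient differences are thus covered too.

**Definition 1.** Let $\rho=\epsilon_2/L_2$, the length of a negative curvature step in [1]. A *local method* is a randomized algorithm that starts at $x_0$, chooses iterates $x_1,x_2,\dots$ and returns the last one. Steps may have any length and direction. Between steps, it may call the oracles anywhere within distance $\rho$ of the convex hull of the iterates chosen so far. A run is *$\omega$-successful* if it returns an $(\epsilon_1,\epsilon_2)$-stationary point and
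$$f(x_j)\le f(x_i)+\omega\qquad\text{for all }i<j.$$

**Remark.** Some restriction on the calls is needed, since otherwise a method could run any algorithm out of sight and report a single step. Definition 1 permits snapshots, calls along chords, and trial points on both sides of a saddle.

Throughout, $\epsilon_2\le1/2$, $\epsilon_2^2\le\epsilon_1$ and $0\le\omega\le\epsilon_2^2$. The governing quantity is
$$\mu=\min\big\{\epsilon_1,\ \max(\epsilon_2^2,\sqrt{\omega\epsilon_2})\big\}\in[\epsilon_2^2,\epsilon_2^{3/2}].\tag{2}$$

We use the following inequality of Pinelis [9, Theorem 3.5]. For martingale differences $Y_1,\dots,Y_k$ in $\mathbb R^d$ with $\|Y_i\|\le c$,
$$\Pr\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le2e^{-t^2/(2kc^2)}.\tag{3}$$

**Lemma 1.** Under Assumption 1, each of the following can be done with failure probability at most $\delta'\le1/2$.

(a) Estimate $\nabla f(x)$ within $\varepsilon\le1$, using $O(\varepsilon^{-2}\log^2(1/\delta'))$ IFO calls at $x$.

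(b) Estimate $\nabla f(x+u)-\nabla f(x)$ within $\varepsilon$, using $O(1+\|u\|^2\varepsilon^{-2}\log(1/\delta'))$ ISO calls on the segment $[x,x+u]$.

(c) Find a unit vector $v$ and a number $\hat\lambda$ with $v^\top\nabla^2f(x)v\le\hat\lambda+\epsilon_2/8$ and $\lambda_{\min}(\nabla^2f(x))\ge\hat\lambda-\epsilon_2/4$, using $\epsilon_2^{-2}\,\mathrm{polylog}(d/(\epsilon_2\delta'))$ ISO calls at $x$.

Part (a) is [1, Lemma 1]. Part (c) is [1, Lemmas 2 and 3], each applied with accuracy $\epsilon_2/8$. For (b), average independent copies of $\nabla^2f(x+tu;\xi)u$ with $t$ uniform on $[0,1]$. They have the required mean and norm at most $L_1\|u\|$, so (3) applies.

**The cell: a pocket that is seen too late.** For $\theta\in\{0,\frac12\}^n$, let
$$B_\theta=\{y\in\mathbb R^n:\ \mathrm{dist}(y_i-\theta_i,\mathbb Z)\le1/5\text{ for all }i\}.$$
These $2^n$ closed sets are disjoint.

**Lemma 2.** There is an absolute constant $c_0\in(0,1]$ such that, for all $n$ and $\theta$, there is a smooth function $u_\theta(t,y)$ on $[-\frac12,\frac12]\times\mathbb R^n$ with the following properties.

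(a) $|u_\theta|\le2$, and its derivatives of orders 1 to 3 have norm $O(n^4)$. For $|t|\ge3/8$ it equals $|t|-t^2$.

(b) $\lambda_{\min}(\nabla^2u_\theta)\le-c_0/(2n)$ outside the *pocket* $\{t<-1/4,\ y\in B_\theta\}$.

(c) If $t\le-1/8$ and $y\notin B_\theta$, then $u_\theta$ and all its derivatives agree at $(t,y)$ with those of $-t-t^2$.

**The wall: long steps do not help.** Fix a smooth convex $\Psi$ with $\Psi=0$ on $(-\infty,-1]$ and $\Psi'=1$ on $[0,\infty)$. The profile
$$\varphi_k(z)=-z+64\,\Psi(z-k)$$
slopes down until it meets a wall near $k$. Any path that passes all the possible wall positions would go uphill for most of them.

**Lemma 3.** Let $z_0=0,z_1,z_2,\dots$ be a real sequence with a term larger than $m+2$. Let $j_k$ be the first index $j$ with $z_j>k+2$. For all but at most $m/31$ of the integers $k\in[1,m]$, there are $i<j\le j_k$ with $\varphi_k(z_j)\ge\varphi_k(z_i)+1$.

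## 3 The Proposed Algorithm and Its Optimality

The algorithm, called LC-NCG for limited climb, tosses a coin only when the estimated gradient is below a threshold $\eta$. A smaller threshold gives a smaller climb and costs more samples. A second parameter $\ell$ divides the work between the two oracles. Set
$$\eta_0=\min\Big\{\frac12,\frac1{32L_2}\Big\}\epsilon_2^2,\qquad J=1+\Big\lceil(\Delta+1)\Big(\frac{4L_1}{\eta_0^2}+\frac{16}{\epsilon_2\rho^2}\Big)\Big\rceil,\qquad q=1+\lceil\log_2J\rceil,$$
$$\delta'=\frac{\delta}{5J^2},\qquad\Lambda=\log\frac1{\delta'},\qquad\eta=\min\Big\{\frac{\epsilon_1}2,\ \max\Big(\frac{\epsilon_2\rho}{32},\sqrt{\frac{\omega\epsilon_2}{32\Lambda}}\Big)\Big\}.$$
Then $\eta\ge\eta_0$ and $\eta=\widetilde\Theta(\mu)$. For $j\ge1$, let $\pi(j)$ be $j$ minus the largest power of two dividing $j$.

> **Algorithm 1: LC-NCG$(x_0,\epsilon_1,\epsilon_2,\omega,\ell,\delta)$**
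>
> Lemma 1 is used with failure probability $\delta'$ and $\varepsilon=\min\{1,\eta/(4q)\}$. For $j=0,1,\dots,J-1$:
>
> 1. If $j=0$ or $\|x_j-x_{\pi(j)}\|>\ell$, estimate $g_j\approx\nabla f(x_j)$ by Lemma 1(a). Otherwise let $g_j$ be $g_{\pi(j)}$ plus the estimate of $\nabla f(x_j)-\nabla f(x_{\pi(j)})$ from Lemma 1(b).
> 2. If $\|g_j\|>\eta$, set $x_{j+1}=x_j-\frac{\eta}{L_1}\,g_j/\|g_j\|$.
> 3. Otherwise compute $(v_j,\hat\lambda_j)$ by Lemma 1(c). If $\hat\lambda_j>-3\epsilon_2/4$, return $x_j$. If not, set $x_{j+1}=x_j\pm\rho v_j$ with a fair random sign.

**Theorem 1.** Let Assumption 1 hold and let $\mu/\epsilon_2\le\ell\le1$. LC-NCG is a local method. With probability at least $1-\delta$, its run is $\omega$-successful and uses
$$\widetilde O(\ell^{-1}\mu^{-3})\ \text{IFO calls}\qquad\text{and}\qquad\widetilde O(\ell\mu^{-3}+\epsilon_2^{-5})\ \text{ISO calls}.$$

Aborting when these counts are exceeded turns them into worst-case budgets.

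**Theorem 2.** Let $\epsilon_2$ be sufficiently small, let $d>\lceil11\log_2(1/\epsilon_2)\rceil$, and let $\max\{\mu/\epsilon_2,\omega/\mu\}\le\ell\le1$. Consider a local method that makes at most $N_g$ IFO calls and $N_h$ ISO calls. If it is $\omega$-successful with probability at least $2/3$ on every instance in $\mathbb R^d$ satisfying Assumption 1, then
$$\ell N_g+\ell^{-1}N_h\ \ge\ \mu^{-3}/\mathrm{polylog}(1/\epsilon_2).$$
For $\ell=1$ and $N_g=0$, this remains true if the instances must also have $L_2$-Lipschitz sample Hessians and sample gradients bounded by $G$.

**Remark.** The choice $\ell=1$ is always allowed. The theorems have four consequences.

*The complexity.* If $\omega\le\epsilon_2^{7/3}$, then $\mu^{-3}\ge\epsilon_2^{-5}$. The optimal total number of calls is then $\widetilde\Theta(\mu^{-3})$, which is the formula in the abstract. At $\omega=0$ it is $\widetilde\Theta(\epsilon_2^{-6})$, however large $\epsilon_1$ is.

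*The necessary climb.* Let $\epsilon_2=\epsilon_1^\alpha$ as in [1], with fixed $\alpha\in(1/2,1]$. The least climb that permits the rate $\widetilde O(\epsilon_1^{-3}+\epsilon_2^{-5})$ is
$$\omega=\widetilde\Theta\big(\min\{\epsilon_1^2/\epsilon_2,\ \epsilon_2^{7/3}\}\big).$$
This is polynomially larger than $\epsilon_2^3$, the gain from one negative curvature step. For $\alpha\le1/2$ no climb is needed: apply Theorem 1 with curvature tolerance $\sqrt{\epsilon_1}$ and $\omega=0$.

*SNCG-2 is on the optimal curve.* For $\alpha\in[2/3,1]$, SNCG-2 uses $\widetilde O(\epsilon_2^{-5})$ ISO calls and $\widetilde O(\epsilon_2^{-7})$ IFO calls. Take $\omega=0$ in Theorem 2, with $\ell$ equal to $\epsilon_2$ times a large power of the logarithm. It follows that every local descent method with that ISO budget needs $\widetilde\Omega(\epsilon_2^{-7})$ IFO calls.

*Descent can square the cost.* The last sentence of Theorem 2 covers the setting of [7]. For $\epsilon_1=\epsilon_2=\epsilon$, the complexity there rises from $\widetilde O(\epsilon^{-3})$ to $\widetilde\Theta(\epsilon^{-6})$ when descent is required.

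## 4 Conclusion

The gradient scale $\epsilon_2^2$ in the analysis of Liu and Yang is intrinsic to local methods that never go uphill. Permitting a climb $\omega$ relaxes it to $\sqrt{\omega\epsilon_2}$ and no further. The bounds match up to logarithmic factors, which we have not tried to optimize.

## References

[1] M. Liu and T. Yang. Stochastic non-convex optimization with strong high probability second-order convergence. arXiv:1710.09447, 2017.

[2] Z. Allen-Zhu. Natasha 2: Faster non-convex optimization than SGD. NeurIPS, 2018.

[3] C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[4] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.

[5] S. Li and S. J. Wright. A randomized algorithm for nonconvex minimization with inexact evaluations and complexity guarantees. arXiv:2310.18841, 2023.

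[6] Wu et al. Reference 9 of [7], Theorems 3.3 and 3.4, cited as described in Sections 1 and 2 of [7].

[7] Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li and Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

[8] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[9] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

## A Proof of Lemma 2

Fix the following smooth functions, independent of $n$. The first three take values in $[0,1]$.

- $\chi$ is 1-periodic. It equals 1 within distance $1/8$ of $\mathbb Z$, and 0 at distance at least $1/5$.
- $w$ equals 1 on $[-1/16,1/16]$ and 0 outside $(-1/8,1/8)$.
- $\kappa$ equals 0 for $t\le-3/8$ and 1 for $t\ge-1/4$.
- $\beta$ is 1-periodic, with $\beta''=-1$ at distance at least $1/8$ from $\mathbb Z$.
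- $a_1(t)=|t|$ for $|t|\ge1$, and $0\le a_1\le1$ on $[-1,1]$.

Choose $c_0\in(0,1]$ with $c_0\|\beta\|_\infty\max\{1,\|w''\|_\infty\}\le1$. Put
$$\tau=\min\Big\{\frac1{16},\frac{c_0}{4n\|\chi''\|_\infty}\Big\},\qquad a(t)=\tau a_1(t/\tau),\qquad X(y)=\prod_{i=1}^n\chi(y_i-\theta_i),$$
and define
$$u_\theta(t,y)=\big(a(t)-t^2\big)+\kappa(t)\big(t-a(t)\big)X(y)+\frac{c_0}n\,w(t)\sum_{i=1}^n\beta(y_i-\theta_i).$$

**(a)** The three terms are bounded by $1/4$, $3/4$ and $1$. The last two vanish for $|t|\ge3/8$. Each partial derivative of order at most 3 is $O(\tau^{-2})=O(n^2)$. There are $O(n^3)$ of them, so the derivative tensors have Frobenius norm $O(n^4)$.

**(c)** At such a point, $X$ vanishes near $y$, all derivatives of $w$ vanish at $t$, and $a(t)=-t$ near $t$.

**(b)** If $t<-1/4$ and $y\notin B_\theta$, then $\partial_t^2u_\theta=-2$ by (c). If $t\ge-1/4$, then
$$\partial_t^2u_\theta=(1-X)a''-2+\frac{c_0}nw''\sum_i\beta(y_i-\theta_i)\le(1-X)a''-1.$$
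The right side is $-1$ when $|t|\ge\tau$ or $X(y)=1$.

In the remaining case $|t|<\tau$, and some $y_i-\theta_i$ is farther than $1/8$ from $\mathbb Z$. Then $w(t)=1$ and $|t-a(t)|\le2\tau$, so
$$\partial_{y_i}^2u_\theta\le2\tau\|\chi''\|_\infty-\frac{c_0}n\le-\frac{c_0}{2n}.$$
In every case a diagonal entry of the Hessian is at most $-c_0/(2n)$. ∎

## B Proof of Lemma 3

Fix $k$. Let $z'$ be the first term larger than $k$, and let $z\in[0,k]$ be the largest earlier term.

If $z'\le k+1$, then $\varphi_k$ rises by at least 63 from $z'$ to $z_{j_k}$, because $\varphi_k'=63$ on $[k,\infty)$.

Suppose $z'>k+1$. Since $\Psi$ is nondecreasing,
$$\varphi_k(z')-\varphi_k(z)\ge64(z'-k)-(z'-z).$$
If $z'-k\ge(z'-z)/32$, this is at least $z'-z>1$. Hence the conclusion can fail for $k$ only if
$$1<z'-k<(z'-z)/32.$$

For a given pair $(z,z')$, at most $(z'-z)/32$ integers $k$ satisfy this. If some $k\le m$ does, then $z'<32m/31$. The pairs are consecutive record values of the sequence, so the intervals $(z,z')$ are disjoint. The number of exceptions is therefore at most $\frac1{32}\cdot\frac{32m}{31}=\frac m{31}$. ∎

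## C Proof of Theorem 1

All calls are made at iterates or on segments between them, so the method is local.

**The good event.** Number the negative curvature steps in order. Let $Y_i$ be the displacement of the $i$-th one, taken from the point $x$, and put
$$Z_i=\nabla f(x)^\top Y_i\cdot\mathbf 1\{\|\nabla f(x)\|\le2\eta\}.$$
Set both to zero if there is no $i$-th step. Both sequences are martingale differences, with $\|Y_i\|\le\rho$ and $|Z_i|\le2\eta\rho$.

By (3) and Azuma's inequality, a fixed window of $k$ consecutive indices satisfies
$$\Big\|\sum Y_i\Big\|\le\rho\sqrt{2k\Lambda},\qquad\sum Z_i\le2\eta\rho\sqrt{2k\Lambda},\tag{4}$$
except with probability $3\delta'$. There are at most $J^2$ windows and at most $2J$ uses of Lemma 1. So with probability at least $1-\delta$, (4) holds for every window and every use of Lemma 1 succeeds. Assume this from now on.

Each $g_j$ is a sum of at most $q$ estimates, so $\|g_j-\nabla f(x_j)\|\le\eta/4$. A returned point therefore has gradient norm at most $5\eta/4\le\epsilon_1$. Its least Hessian eigenvalue is at least $-3\epsilon_2/4-\epsilon_2/4=-\epsilon_2$.

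**Climb and termination.** A gradient step lowers $f$ by at least
$$\frac\eta{L_1}\cdot\frac{3\eta}4-\frac{\eta^2}{2L_1}=\frac{\eta^2}{4L_1}.$$
At a negative curvature step, $\|\nabla f\|\le2\eta$ and $v^\top\nabla^2f\,v\le-5\epsilon_2/8$. Since $L_2\rho=\epsilon_2$, the change in $f$ is at most
$$Z_i-\tfrac5{16}\epsilon_2\rho^2+\tfrac16\epsilon_2\rho^2\le Z_i-\tfrac18\epsilon_2\rho^2.$$

Every window of $k$ such steps satisfies $\sum Z_i\le k\epsilon_2\rho^2/16+\omega$. If $\eta\le\epsilon_2\rho/32$, this follows from $|Z_i|\le2\eta\rho$. Otherwise $32\eta^2\Lambda/\epsilon_2\le\omega$, and it follows from (4) and
$$2\eta\rho\sqrt{2k\Lambda}\le\frac{k\epsilon_2\rho^2}{16}+\frac{32\eta^2\Lambda}{\epsilon_2}.$$

Between $x_i$ and $x_j$, let $D_{ij}$ be the total length of the gradient steps and $K_{ij}$ the number of negative curvature steps. Summing the bounds above gives
$$f(x_j)-f(x_i)\le\omega-\frac\eta4D_{ij}-\frac{\epsilon_2\rho^2}{16}K_{ij}.$$
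So the climb is at most $\omega$. Taking $i=0$ gives
$$D_{0j}\le\frac{4(\Delta+1)}\eta,\qquad\rho^2K_{0j}\le\frac{16(\Delta+1)}{\epsilon_2}.\tag{5}$$
Gradient steps have length $\eta/L_1$ and $\eta\ge\eta_0$. Hence fewer than $J$ steps are taken, and the algorithm returns a point.

**Cost.** By (4), $\|x_j-x_i\|\le D_{ij}+\rho\sqrt{2\Lambda K_{ij}}$. Therefore
$$\min\{\|x_j-x_i\|^2,\ell^2\}\le2\ell D_{ij}+4\Lambda\rho^2K_{ij}.$$
The index intervals $[\pi(j),j)$ of any one length are disjoint, and at most $q$ lengths occur. By (5) and $\ell\ge\mu/\epsilon_2$,
$$S:=\sum_{j\ge1}\min\{\|x_j-x_{\pi(j)}\|^2,\ell^2\}=\widetilde O\Big(\frac\ell\mu+\frac1{\epsilon_2}\Big)=\widetilde O\Big(\frac\ell\mu\Big).$$

The three parts of Lemma 1 now cost the following.

- Part (a) is used at most $1+S/\ell^2$ times, for $\widetilde O(\ell^{-1}\mu^{-3})$ IFO calls.
- Part (b) takes $\widetilde O(J+S\mu^{-2})=\widetilde O(\epsilon_2^{-4}+\ell\mu^{-3})$ ISO calls.
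- Part (c) is used $O(\epsilon_2^{-3})$ times by (5), for $\widetilde O(\epsilon_2^{-5})$ ISO calls. ∎

## D Proof of Theorem 2

Let $n=\lceil11\log_2(1/\epsilon_2)\rceil$. Write $x=(s,y)\in\mathbb R\times\mathbb R^n$ and take $x_0=0$. The instances will not depend on any further coordinates. In this proof, $o(1)$ refers to $\epsilon_2\to0$, and tildes hide only powers of $n$.

We may assume $N:=N_g+N_h\le\epsilon_2^{-7}$. Otherwise $\ell\ge\epsilon_2$ gives $\ell N_g+\ell^{-1}N_h\ge\epsilon_2^{-6}\ge\mu^{-3}$.

### Step 1: The instances

Draw $\theta_j$, $j\in\mathbb Z$, independently and uniformly from $\{0,\frac12\}^n$. Define $U(t,y)=u_{\theta_j}(t-j,y)$ for $|t-j|\le1/2$. Near $t=j+\frac12$, both formulas equal $\frac14-(t-j-\frac12)^2$, so $U$ is smooth.

Set
$$r=n^6\mu/\epsilon_2,\qquad b=n^6\ell,\qquad\sigma=n^{-7}.$$
Then $b\ge r\ge n^6\epsilon_2\ge16\rho$ for small $\epsilon_2$. Choose a height $h$ and a slope $\gamma$ as follows.

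- **Case A: $\mu\ge\sqrt{\omega\epsilon_2}$.** Take $h=4n\epsilon_2r^2/c_0$ and $\gamma=96h/r$. Then $h\ge\mu^2/\epsilon_2\ge\omega$.
- **Case B: $\mu<\sqrt{\omega\epsilon_2}$.** Here $\mu=\epsilon_1$. Take $h=0$ and $\gamma=2\epsilon_1$.

In both cases,
$$\mu\le\gamma=O(n^7\mu),\qquad\gamma b>4h+\omega.\tag{6}$$
The second inequality uses $b\ge r$ in Case A and $\ell\ge\omega/\mu$ in Case B.

Let $m=\lfloor\Delta/(\gamma b)\rfloor-5$, which is $\widetilde\Theta(1/(\mu\ell))$ and tends to infinity. For $k\in\{1,\dots,m\}$, and for the reference index $k=*:=m+4$, define
$$f_k(s,y)=h\,U(s/r,y/r)+\gamma b\,\varphi_k(s/b).$$

Fix a smooth $\Psi_0$ equal to $\Psi$ on $(-\infty,3]$ and to 0 on $[4,\infty)$. Put
$$p=\frac{64\gamma}{\sigma b}=O(n^8\mu/\ell)=O(n^8\epsilon_2),$$
so $p\le1/2$ for small $\epsilon_2$. A sample consists of $\zeta\sim N(0,G^2/4)$ and signs $\xi_1,\dots,\xi_m$, all independent. In instance $k\le m$, the sign $\xi_k$ has mean $p$ and the others have mean 0. In instance $*$, all have mean 0. The random function is
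$$f_k(x;\xi)=f_k(x)+\zeta s+\sigma b^2\sum_{i=1}^m(\xi_i-\mathbb E_k\xi_i)\,\Psi_0(s/b-i).$$
Its mean is $f_k$. At any point, at most five terms of the sum contribute to the value or to any derivative.

We check Assumption 1, for every choice of the $\theta_j$.

1. The sample Hessian has norm $O(hn^4/r^2+\gamma/b+\sigma)=O(n^5\epsilon_2+n^{-7})=o(1)$.
2. The third derivative of $f_k$ has norm $O(hn^4/r^3+\gamma/b^2)=O(1/n)$. This uses $r\ge n^6\epsilon_2$ and $\ell^2\ge\mu^2/\epsilon_2^2\ge\mu$.
3. We have $\varphi_k(0)=0$ and $\varphi_k\ge-k$. So the initial gap is at most $4h+\gamma b(m+4)\le\Delta$.
4. The gradient noise has norm at most $|\zeta|+O(\sigma b)=|\zeta|+O(1/n)$, and $\mathbb Ee^{|\zeta|/G}\le2e^{1/8}<e$.

Let $P_k$ be the joint law of the $\theta_j$ and the run on instance $k$. Under each $P_k$, the run is $\omega$-successful with probability at least $2/3$.

### Step 2: The method must travel the whole slope

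Let $\mathcal T$ be the event that some iterate has $s>(m+2)b$. We claim that
$$P_*(\mathcal T)\ge19/30.\tag{7}$$

Consider a successful run on instance $*$ outside $\mathcal T$. Near all of its iterates, $f_*=hU(s/r,y/r)-\gamma s$. In Case B the gradient there has norm $2\epsilon_1$. So no such run exists, and (7) holds.

In Case A, Lemma 2(b) gives $\lambda_{\min}(\nabla^2f_*)\le-2\epsilon_2$ in this region, except in the pockets. Hence the returned point satisfies
$$j-\tfrac12\le s/r<j-\tfrac14,\qquad y/r\in B_{\theta_j}$$
for some $j$. If an earlier iterate had $s/r>j-\frac3{16}$, the climb would be at least
$$\gamma r/16-4h=2h>\omega.$$
So the run belongs to the event
$$\mathcal H_j=\big\{\text{all iterates have }s/r\le j-\tfrac3{16},\text{ and the returned point has }y/r\in B_{\theta_j}\big\}.$$
Since $x_0=0$, we have $j\ge1$. Also $j\le1+\Delta/(\gamma r)=O(\epsilon_2^{-3})$.

To bound $P_*(\mathcal H_j)$, run the method a second time with the same coins and samples, cut off if it attempts more than $N$ calls. In this run, answer every call in cell $j$ as if $u_{\theta_j}(t,y)$ were $-t-t^2$. The second run is independent of $\theta_j$.

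The sets $B_\theta$ are disjoint. So with probability at least $1-(N+1)2^{-n}$, neither the calls nor the output of the second run have $y/r\in B_{\theta_j}$. Suppose this is so. While all iterates have $s/r\le j-\frac3{16}$, all calls have $s/r\le j-\frac18$, because $\rho\le r/16$. By Lemma 2(c) and induction on the calls, the two runs coincide during this time. Thus $\mathcal H_j$ does not occur.

A union bound over the possible $j$ now gives probability $O(\epsilon_2^{-10})\,2^{-n}=o(1)$. Hence $P_*(\mathcal T)\ge2/3-o(1)$, which proves (7).

### Step 3: The method must distinguish most walls

Fix $k\le m$. Stop the run as soon as it has chosen an iterate with $s>(k+2)b$, or when it ends if it never does. Let $E_k$ be the event that the stopped run contains iterates $x_i,x_j$ with $i<j$ and
$$f_k(x_j)>f_k(x_i)+\omega.$$

On instance $k$, this event is a failure, so $P_k(E_k)\le1/3$. By (6), a rise of 1 in $\varphi_k(s/b)$ raises $f_k$ by at least $\gamma b-4h>\omega$. Lemma 3 therefore shows that on $\mathcal T$, at least $30m/31$ of the events $E_k$ occur. With (7),
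$$\frac1m\sum_{k=1}^m\big(P_*(E_k)-P_k(E_k)\big)\ge\frac{19}{31}-\frac13>\frac14.$$

Let $I_k$ be the relative entropy of $P_*$ with respect to $P_k$, restricted to the $\theta_j$ and the run stopped as above. Pinsker's inequality and convexity give
$$\sum_{k=1}^mI_k\ge m/8.\tag{8}$$

### Step 4: Each call carries little information

Since $\rho\le b$, every call of the stopped run has $s\le(k+3)b$. Recall that $\sigma b^2p=64\gamma b$. In this region, both instance $k$ and instance $*$ therefore have the random function
$$hU(s/r,y/r)-\gamma s+\zeta s+\sigma b^2\sum_{i=1}^m\xi_i\Psi_0(s/b-i).$$
They differ only in the law of $\xi_k$. A call can depend on $\xi_k$ only if $s/b\in(k-1,k+4)$. Call it *near $k$* in that case. Each call is near at most five values of $k$.

Revealing more information can only increase $I_k$. So reveal the method's coins, the signs $\xi_i$ with $i\ne k$ of every sample, and the $\zeta$ of every sample used by the ISO. These have the same law in both instances.

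An ISO call near $k$ then reveals at most one new sign $\xi_k$. Its conditional relative entropy is at most $-\frac12\log(1-p^2)\le p^2$. If that sign is already known, the call adds nothing.

An IFO call near $k$ reveals $W=\zeta+c\,\xi_k$ for a known number $c=O(\sigma b)$, with $|c|\le G/2$. The likelihood ratio of $W$ under instance $k$ relative to instance $*$ is
$$1+p\tanh(4cW/G^2).$$
Under instance $*$, $W$ is symmetric and $\mathbb EW^2\le G^2/2$. Using $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, the conditional relative entropy is at most
$$p^2\,\mathbb E\tanh^2(4cW/G^2)\le8p^2c^2/G^2=O(\gamma^2).$$

By the chain rule, $I_k$ is at most the $P_*$-expectation of the sum of these bounds over the calls near $k$. Summing over $k$ and using (8),
$$m/8\le5p^2N_h+O(\gamma^2)N_g.$$
Substituting $m=\widetilde\Theta(1/(\mu\ell))$, $p=\widetilde O(\mu/\ell)$ and $\gamma=\widetilde O(\mu)$ gives
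$$\ell N_g+\ell^{-1}N_h=\widetilde\Omega(\mu^{-3}).$$

Finally, let $\ell=1$ and $N_g=0$. The variable $\zeta$ was needed only for IFO calls, so remove it. The sample gradients then have norm $O(hn^4/r+\gamma+\sigma b)=o(1)$. The sample third derivatives have norm $O(1/n+\sigma/b)=o(1)$. This proves the last sentence of the theorem. ∎
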